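\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\R}{\mathbb R}

\title{One Queue per Market: Full Sequencing Rights and Atomic Trades at Logarithmic Slippage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two blockchain applications rank a pair of transactions in opposite ways, no execution order satisfies both. Proposals for application-controlled sequencing therefore leave some preferences unprotected. I show that markets can have all their preferences respected, provided the chain gives up the common order. I consider applications whose state is a running sum of trades and whose rankings are fixed before execution. Transactions are prefunded, read at most $k$ states, and trade at most one lot on each, according to an arbitrary program. Every application processes its part of each transaction in its own order. The main result is that every block of $n$ transactions has an execution in which each transaction is carried out in full and acts on quotes within $O(k\log n)$ lots of the states it actually meets. The logarithm cannot be improved, already for $k=4$. Such an execution can be found in deterministic polynomial time in two cases: routers, two-market swaps and arbitrage on arbitrary nondecreasing price curves; and arbitrary finite menus of baskets when price impact is linear. The second case needs linearity. For every other continuously differentiable curve with positive slope, and every fixed $\delta\in(0,1)$, reaching even $n^{1-\delta}$ lots is PPAD-hard with only two markets, when the lot size is part of the input.
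\end{abstract}

\section{Introduction}

A market deployed on a blockchain wants two things. It wants to decide whom it serves first: the trader who pays the highest fee, say, or a market maker ahead of a taker. It also wants to be composable, so that one transaction can compare its price with that of another market, or trade on both only if the combined price is right. A market on its own chain has the first property, and a market on a shared chain has the second.

\citet{canidio2026} asks how far the two can be combined. His rule, unanimity override, protects transactions that interact with a single application with ordering preferences, as well as transactions that an attacker cannot outrank, or cannot rank below. For the rest he proves an impossibility: two applications may disagree about a pair of transactions, and any execution order must then disappoint one of them. Routers and arbitrage trades, which are the main users of composability, generally fall in this unprotected class. He also points to a second difficulty. The markets a transaction ends up using depend on the order, so ordering by actual interactions is a fixed-point problem, which he leaves open.

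The impossibility assumes that all applications see the transactions in the same order. In this paper I drop that assumption. Each application keeps its own queue and processes its leg of every transaction exactly where it wants it. A transaction can be first at one market and last at another, so all ordering preferences are respected by construction. What is now in doubt is composability. A transaction chooses its legs by looking at the states it will meet. Those states depend on the transactions ahead of it, and these may in turn be waiting for its choice in some other queue. With all-or-nothing trades, there may be no choices consistent with one another.

The question is how close to consistent they can be made. I give each transaction a \emph{quote} for each state it reads, let its program run on these quotes, and carry out all the legs it chooses. The \emph{slippage} is the largest gap between a quote and the true state, measured in \emph{lots}, where a lot is the largest trade allowed. In a block of $n$ transactions, quoting the states at the start of the block can produce slippage of order $n$.

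The main result is that slippage $5k\log_2(2n)$ is always attainable, where $k$ bounds the number of applications per transaction (Proposition~\ref{prop:main}). This holds for any queues and any programs, however discontinuous, as long as each application's state is the running sum of its trades. It therefore holds against an attacker who inserts transactions, deploys applications and sets the default order. By roughly doubling the bound, ordinary single-market trades can be given exact quotes (Proposition~\ref{prop:single}). Conversely, some blocks with $k=4$ force slippage of order $\log n$, even when every sender simply picks the most profitable trade from a short menu (Proposition~\ref{prop:lower}). For every fixed $k\ge4$, the cost of giving all applications full sequencing rights is thus $\Theta(\log n)$ lots.

I then ask when a protocol can find such an execution. There is a deterministic polynomial-time algorithm when the legs of every transaction are substitutes (Proposition~\ref{prop:substitutes}). This covers routers, two-market swaps and arbitrage on any nondecreasing price curves. There is another when price impact is linear, and then senders may submit any finite menu of baskets (Proposition~\ref{prop:linear}). For baskets, linearity marks the boundary. With any other continuously differentiable curve of positive slope, two markets suffice to make slippage $n^{1-\delta}$ PPAD-hard to attain (Proposition~\ref{prop:hard}).

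Three restrictions apply throughout. States are additive, so the results concern inventories and positions and do not cover general contract storage. Rankings may depend on anything a transaction declares, but not on the outcome of execution. Finally, the execution need not be equivalent to any serial execution of whole transactions, so senders must fund their trades in advance.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:execution} constructs the execution. Section~\ref{sec:guarantees} states its guarantees, and Section~\ref{sec:limits} the matching lower bound. Section~\ref{sec:computing} treats computation. Section~\ref{sec:domains} returns to declared and actual interactions. Proofs are collected in the appendix.

\paragraph{Literature.}
The closest papers are \citet{canidio2026} and \citet{durvasula2026}. The latter lets contracts assign priorities to their calls and characterizes the resulting system by five axioms, the first of which is that a common order exists. Both papers keep execution exact and limit the applications' rights. I keep the rights intact and determine how much exactness must be given up. Database research has long considered schedules that are serial only site by site \citep{breitbart1992} and reads with bounded error \citep{ramamritham1995}. The execution studied here combines these two relaxations, with the order at each site imposed from outside.

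Resources with their own priority lists appear in the routing model of \citet{farzad2008}; see also \citet{bilo2023}. That work mainly concerns the efficiency of equilibria. If each market has a fixed capacity and no other price impact, an exact execution is a stable hypergraph matching. Fractional stable matchings exist \citep{aharoni2003} and are PPAD-hard to find \citep{kintali2013}. \citet{nguyen2018} round fractional stable matchings with couples after changing capacities by a constant. I follow the same plan of a fixed point followed by rounding. Here, however, every position in a queue has its own price, so every initial segment of every queue must be controlled, and a constant error is impossible.

The rounding step adapts the argument of \citet{bohus1990} for the discrepancy of permutations, which builds on \citet{beck1981}. The lower bound uses the three permutations of \citet{newman2012}. The idea of using discrepancy to exclude approximate pure equilibria is due to \citet{azrieli2013}, whose general upper bound, by independent sampling, would give slippage of order $\sqrt{n\log n}$ here. The first algorithm is a monotone iteration in the tradition of \citet{tarski1955} and \citet{kelso1982}, and the second minimizes total regret as in \citet{nikaido1955}. The hardness proof reduces from the problem of \citet{deligkas2022}.

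\section{The model}\label{sec:model}

A block is a set $X$ of $n$ transactions. Each application $a$ has a real state, initially $s_a^0$, and a trade of size $q$ adds $q$ to this state. An application with several additive state variables can be represented by several applications.

Transaction $x$ names a nonempty set $T(x)$ of at most $k$ applications. Application $a$ has a strict order $\succ_a$ on the transactions that name it, which I call its \emph{queue}; $y\succ_a x$ means that $y$ is served first. The queues are fixed before execution and need not agree. In the setting of \citet{canidio2026}, a queue is the application's preference ranking with ties broken by the default order.

A \emph{quote} for $x$ is a vector $r\in\R^{T(x)}$ of states. The transaction's program assigns to each quote a nonempty set
\[
  D_x(r)\subseteq[-\eta,\eta]^{T(x)}
\]
of acceptable trades. A trade has one coordinate, or \emph{leg}, per named application, and reverting is the zero trade. I assume nothing else about $D_x$. The number $\eta$ is the \emph{lot size}, and I choose units so that $\eta=1$ except in Proposition~\ref{prop:hard}. Transactions are prefunded: every trade can be carried out at every state, and payments are settled at the end of the block.

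The leading example is the following. A \emph{market} is an application with a nondecreasing price curve $\varphi_a$. Its state is the net quantity it has sold, and buying $q$ at state $s$ costs $\int_s^{s+q}\varphi_a$ units of a common numeraire. A \emph{menu transaction} lists a finite set $Q_x$ of trades with values $v_x(q)$ and accepts the most profitable ones:
\begin{equation}\label{eq:menu}
  D_x(r)=\operatorname*{arg\,max}_{q\in Q_x}
  \Big\{v_x(q)-\sum_{a\in T(x)}\int_{r_a}^{r_a+q_a}\varphi_a\Big\}.
\end{equation}
For instance, an all-or-nothing basket $b$ with a limit price has the menu $\{0,b\}$.

\section{Execution with one queue per application}\label{sec:execution}

Given trades $q=(q_x)_{x\in X}$, transaction $x$ meets application $a\in T(x)$ at the \emph{entry state}
\[
  s_{x,a}(q)=s_a^0+\sum_{y\succ_a x}q_{y,a}.
\]

\begin{defn}[execution]
An \emph{execution with slippage $\tau$} gives each transaction $x$ a quote $r_x$ and a trade $q_x\in D_x(r_x)$ such that
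\[
  |r_{x,a}-s_{x,a}(q)|\le\tau\eta\qquad\text{for every }a\in T(x).
\]
\end{defn}

Each application sees an ordinary sequential history in the order it chose, and each market charges its true prices. Each transaction is atomic: all its legs come from one run of its program, and all are carried out. Only the quotes are approximate. A validator who is given the quotes and trades can check them by running each program once and adding up each queue.

\subsection{The construction}

I first let transactions randomize, and then remove the randomness.

\begin{defn}[fractional execution]
A \emph{fractional execution with slippage $\sigma$} gives each $x$ a finitely supported lottery over pairs $(r,q)$ with $q\in D_x(r)$. Writing $\bar q_x$ for the mean trade of $x$, every quote $r$ in its lottery must satisfy $|r_a-s_{x,a}(\bar q)|\le\sigma$ for all $a\in T(x)$.
\end{defn}

\begin{lemma}[smoothing]\label{lem:fractional}
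Every block has a fractional execution with slippage $2$.
\end{lemma}

Appendix~\ref{app:fractional} gives the proof. Rounding the quote at random to a grid makes the mean trade of any program continuous, so Brouwer's theorem applies.

\begin{lemma}[rounding]\label{lem:rounding}
From any fractional execution with slippage $\sigma$, one pair can be selected from each lottery so as to obtain an execution with slippage $\sigma+(4k-2)\log_2(2n)$. For rational data, the selection takes deterministic polynomial time.
\end{lemma}

The argument, in Appendix~\ref{app:rounding}, cuts every queue into groups of $2k$ undecided transactions and holds the total trade of each group fixed. These constraints are few enough that half of the transactions can be decided without violating them. An entry state then moves only because of the one group it cuts. Repeating the step decides everyone in logarithmically many rounds.

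\subsection{Examples}

\emph{Example 1: a common order.} Suppose $n$ transactions each buy one lot on both of two markets, whose queues are opposite. Under any common order, the last transaction has $n-1$ others ahead of it on both markets. One of the two markets wanted at most $(n-1)/2$ ahead of it. Every common order therefore leaves some transaction at least $(n-1)/2$ lots from the state to which its rank entitles it. With separate queues, this block executes with zero slippage.

\medskip
\noindent\emph{Example 2: some slippage is needed.} Take three markets at state zero and three transactions, with indices modulo three. Transaction $x_i$ is first at $a_i$ and second at $a_{i+1}$. It buys one lot on both if its two quotes sum to less than $1/2$, and otherwise reverts. With exact quotes, $x_i$ trades if and only if $x_{i+1}$ does not. This is impossible around a cycle of length three.

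\section{Threat model and guarantees}\label{sec:guarantees}

As in \citet{canidio2026}, the attacker may insert transactions, deploy applications and choose the default order, but may not alter or censor the transactions of others. The protocol imposes the lot size and the bound $k$ on everyone. Whatever the attacker does, the result is a block of the kind described in Section~\ref{sec:model}. Let $n$ be its size, and put
\[
  \tau^*=5k\log_2(2n).
\]

\begin{proposition}[full sequencing rights]\label{prop:main}
For all queues and all programs in the model of Section~\ref{sec:model}, the block has an execution with slippage $\tau^*$.
\end{proposition}

This follows from Lemmas~\ref{lem:fractional} and~\ref{lem:rounding}, because
\begin{equation}\label{eq:constants}
  3+(4k-2)\log_2(2n)\le\tau^*.
\end{equation}

No leg is ever served ahead of a leg that its application ranks higher, even when other applications disagree. In particular, creating a cycle demotes nobody. An attacker can still raise the slippage bound, but must double the block to add $5k$ lots to it.

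Senders who do not use composability need not bear any slippage. Call a transaction \emph{simple} if it names one application and its demand slopes downward: $r<r'$, $q\in D_x(r)$ and $q'\in D_x(r')$ imply $q\ge q'$. Market and limit orders on a strictly increasing curve are simple.

\begin{proposition}[exact quotes for simple transactions]\label{prop:single}
One pass through the queues turns any execution with slippage $\tau$ into an execution with slippage $2\tau+2$ in which every simple transaction is quoted its true entry state.
\end{proposition}

See Appendix~\ref{app:single}. The errors do not accumulate because a simple transaction leans against them: once the state is too high, it buys no more than before.

Limit prices can also be enforced exactly. Suppose a sender wants an all-or-nothing trade $b$, but only if the entry states lie in a set $W$. Let the program trade when the whole cube of radius $\tau^*$ around the quote lies in $W$. In an execution with slippage $\tau^*$, the trade then never occurs outside $W$. It always occurs if the cube of radius $2\tau^*$ around the true entry states lies in $W$. Such a sender loses only trades that were close to the limit.

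Finally, slippage can be confined to the places where queues conflict. Draw an arc from $y$ to $x$ whenever $y\succ_a x$ for some $a$. Each strongly connected component occupies an interval of every queue, so the components can be executed one after another in topological order. A transaction on no cycle then receives exact quotes. For the others, $n$ can be replaced by the size of their component.

\section{The limits of the slippage guarantee}\label{sec:limits}

The logarithm comes from the rounds in Lemma~\ref{lem:rounding}, but no other method avoids it.

\begin{proposition}[lower bound]\label{prop:lower}
There is a constant $c>0$ such that, for every sufficiently large $n$, some block of $n$ transactions with $k=4$ has no execution with slippage less than $c\log n$. The block can be taken to consist of menu transactions with at most three entries each, on markets with the common curve $\varphi(s)=1+\max\{s,0\}$.
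\end{proposition}

Appendix~\ref{app:lower} constructs the block. A group of traders must each either buy or sell on three markets. The three queues are chosen so that, whatever they do, some initial segment is unbalanced by order $\log n$. Other transactions detect the imbalances and report them to the traders, each of whom leans against the reports it receives. If quotes were accurate enough for the detectors to work, every trader would be acting against the imbalance that the traders jointly create, which is a contradiction.

\section{Computing an execution}\label{sec:computing}

By Lemma~\ref{lem:rounding}, only the fractional execution can be difficult to compute. In this section, initial states are rational, and menus are listed explicitly with rational trades and values.

\subsection{Routers, swaps and arbitrage}

Say that a transaction has \emph{substitutable legs} if it comes with a selection $F_x(r)\in D_x(r)$ such that $F_{x,a}(r)$ is nondecreasing in $r_b$ whenever $b\ne a$. Every program that names a single application qualifies. On markets with arbitrary nondecreasing curves, so do the following.
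\begin{itemize}
\item A \emph{router} buys a fixed amount on the cheapest of several markets, subject to a limit price, with ties broken by a fixed list. A higher price on one market can only send it to the others. The same holds for a router that sells.
\item A \emph{swap} buys a fixed amount on $a$ and sells a fixed amount on $b$, if the net cost is below a limit. A higher price on $b$ can only trigger the purchase, and a higher price on $a$ can only cancel the sale. Arbitrage between two markets is a special case.
\end{itemize}

\begin{proposition}[substitutes]\label{prop:substitutes}
Suppose every transaction has substitutable legs, and the selections $F_x$ return rational trades in polynomial time on integer quotes. Then an execution with slippage $\tau^*$ can be computed in deterministic polynomial time.
\end{proposition}

The details are in Appendix~\ref{app:substitutes}. After smoothing, higher entry states lead to higher exit states. One can therefore start all states as low as possible and rerun the block until they stop rising.

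\subsection{Baskets under linear price impact}

A basket that buys on two markets at once does not have substitutable legs. Baskets can nonetheless be allowed if the markets are restricted.

\begin{proposition}[linear impact]\label{prop:linear}
Suppose every application is a market with $\varphi_a(s)=p_a+\lambda_as$, where $p_a$ and $\lambda_a\ge0$ are rational, and every transaction is a menu transaction. Then an execution with slippage $\tau^*$ can be computed in deterministic polynomial time.
\end{proposition}

Appendix~\ref{app:linear} shows that the traders' total regret is a convex function of their lotteries. The best profit available to a trader is convex because prices are linear in the trades ahead of it. The total paid to a market is convex too, since it depends only on the market's total sales and not on its queue.

\subsection{Baskets under other curves}

\begin{proposition}[hardness]\label{prop:hard}
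Fix $\delta\in(0,1)$ and a continuously differentiable $\varphi:\R\to\R$ that has $\varphi'>0$ and is not affine. Given a lot size $\eta$ and a block of $n$ menu transactions on two markets with curve $\varphi$, it is PPAD-hard to find an execution with slippage $n^{1-\delta}$. This holds even if every menu has at most two entries.
\end{proposition}

An example of such a curve is the constant-product curve on any compact interval, continued linearly outside it. Thus executions with logarithmic slippage exist on these markets, while executions with almost linear slippage are hard to find.

The reduction is in Appendix~\ref{app:hard}. A curve that is not affine has a shallow region and a deep region. A suitable sequence of baskets moves a small disturbance from a market in the shallow region to a market in the deep region, and enlarges it on the way. Repeated amplification produces logic gates. Conflicting queues then wire these gates into an arbitrary circuit with feedback.

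\section{Declared and actual interactions}\label{sec:domains}

\citet{canidio2026} calls an order consistent if it is what unanimity override returns for the interactions that occur under that same order. He asks whether one exists. If interacting means trading, the answer can be no.

Take two markets with $\varphi(s)=s$ and initial states $s_a^0=0$ and $s_b^0=1/2$. Transaction $x$ buys one lot on the cheaper market. Transaction $y$ buys one lot on $a$ and a quarter lot on $b$. Market $a$ prefers $y$ first, and market $b$ prefers $x$ first. If $x$ runs first, it buys on $a$, so the only shared market asks for $y$ first. If $y$ runs first, the states become $1$ and $3/4$ and $x$ buys on $b$, so the only shared market asks for $x$ first. Neither order is consistent. With separate queues, $x$ meets the states $1$ and $1/2$, buys on $b$, and has zero slippage.

More generally, separate queues remove the reason for ordering by actual interactions. Under unanimity override, naming a second opinionated application costs a transaction its protection even if it never trades there. Here it keeps its place in every queue, and an unused leg is a zero that moves no state. Naming more applications matters only for slippage, which stays within $\tau^*$.

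Executions need not be unique. The check in Section~\ref{sec:execution} certifies the guarantees for whichever execution a proposer supplies. A protocol that also wants to remove the proposer's choice can prescribe one of the deterministic algorithms of Section~\ref{sec:computing}, where they apply, and have validators rerun it.

\section{Conclusion}

Applications with additive state can all have complete sequencing rights while transactions remain atomic across them. For bounded trades on a fixed number $k\ge4$ of applications, the worst-case cost is a quoting error of $\Theta(\log n)$ lots. The upper bound is attainable in polynomial time for routers, swaps and arbitrage on any nondecreasing curves, and for general menus on linear curves. Among continuously differentiable curves with positive slope, every nonlinear one makes general menus PPAD-hard.

I do not know whether constant slippage is possible in the two tractable cases, or when $k$ is two or three. I have also taken programs as given. When queues conflict, a sender's trade can feed back into the sender's own entry states, and the incentives this creates remain to be studied.

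\appendix

\section{Mathematical appendix}

\subsection{Proof of Lemma~\ref{lem:fractional}}\label{app:fractional}

\begin{proof}
Fix a selection $F_x(r)\in D_x(r)$. For $s\in\R^{T(x)}$, draw one number $\theta$ uniformly from $[0,1)$ and put
\[
  R_a(s)=2\lfloor s_a/2+\theta\rfloor,\qquad \bar F_x(s)=\mathbb E\,F_x(R(s)).
\]
The vector $R(s)$ takes at most $k+1$ values, and $|R_a(s)-s_a|\le2$.

Raising $s_b$ by $h\in[0,2]$ raises $R_b$ by $2$ with probability $h/2$, and changes nothing else. Trades lie in $[-1,1]$, so
\begin{equation}\label{eq:lipschitz}
  |\bar F_{x,a}(s+h\mathbf e_b)-\bar F_{x,a}(s)|\le h\qquad\text{for all }a,b\in T(x).
\end{equation}
Hence $q\mapsto(\bar F_x(s_x(q)))_{x\in X}$ is a continuous map of $\prod_x[-1,1]^{T(x)}$ into itself. By Brouwer's theorem it has a fixed point $\bar q$. Give $x$ the lottery $(R,F_x(R))$ with $R=R(s_x(\bar q))$. Its mean trade is $\bar q_x$, and its quotes are within $2$ of $s_x(\bar q)$.
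\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounding}}\label{app:rounding}

\begin{proof}
Call a transaction \emph{undecided} if its current lottery has at least two pairs in its support. Suppose $f\ge1$ transactions are undecided. In each queue, divide the undecided transactions into consecutive groups of exactly $2k$, leaving fewer than $2k$ at the end. Every transaction lies in at most $k$ queues, so the total number $g$ of groups is at most $f/2$.

Take as variables the probabilities that undecided transactions assign to the pairs in their current supports. Require that they be nonnegative and sum to one for each transaction. For each group in the queue of $a$, require also that the sum of the mean legs on $a$ keep its current value. This defines a nonempty polytope with $f+g$ equations. Move to one of its vertices, which has at most $f+g$ positive variables. Each of the $f$ transactions uses at least one, so at most $g\le f/2$ remain undecided.

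An initial segment of a queue consists of decided transactions, whole groups, and at most $2k-1$ further undecided transactions. Only the last kind can change its total, each by at most $2$. One round therefore changes every entry state by at most $4k-2$. After at most $\lfloor\log_2n\rfloor+1\le\log_2(2n)$ rounds, every transaction is decided. Supports never grow, so every selected pair belongs to the original lottery. The slippage bound follows.

A vertex can be found by a fixed polynomial-time procedure. Its coordinates are a linear function of the previous probabilities, with coefficients determined by the listed trades and the inverse of a submatrix of the constraints. These coefficients have encoding length polynomial in the original input. The encoding length of the probabilities therefore grows by at most a polynomial amount in each round.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}}\label{app:single}

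\begin{proof}
Keep the quotes and trades of all transactions that are not simple. Go down each queue, quote each simple transaction its new entry state, and choose an acceptable trade. This affects no other queue.

Let $d$ be the new state minus the old state at the current position. It starts at zero and changes only at simple transactions, by at most $2$. If $d>\tau$ on entry, the new quote is strictly above the old quote. The new trade is then no larger than the old one, and $d$ does not rise. Hence $d\le\tau+2$ throughout, and symmetrically $d\ge-\tau-2$. Every retained quote is thus within $2\tau+2$ of its new entry state.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

I use the following theorem of \citet{newman2012}. There is $c_0>0$ such that, for every power $N$ of three, there are three orderings of $\{1,\dots,N\}$ with this property: for every assignment of signs $z_i\in\{-1,1\}$, some initial segment $P$ of one of the orderings has $|\sum_{i\in P}z_i|\ge c_0\log N$.

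\begin{proof}
Fix these orderings. Let $P$ range over their $3N$ nonempty initial segments, each tagged with its ordering, and write $z(P)=\sum_{i\in P}z_i$. Put
\[
  \Delta=\min_z\max_P|z(P)|,\qquad K=5N^2.
\]
Then $1\le\Delta\le N$ and $\Delta\ge c_0\log N$.

\emph{Step 1: the block.} A \emph{tester} with threshold $\theta>0$ reads a quote $r$ on one application, where it trades zero, and trades $y\in\{-1,0,1\}$ on another. It accepts $y=1$ if $r\ge\theta$, $y=-1$ if $r\le-\theta$, and $y=0$ if $|r|\le\theta$.

The applications are $A_1,A_2,A_3$, an application $B_P$ for each $P$, and an application $C_i$ for each $i$. All start at zero. There are three kinds of transactions.
\begin{itemize}
\item \emph{Trader} $i$ reads a quote $r$ on $C_i$, where it is last and trades zero. It trades the same amount $z_i\in\{-1,1\}$ on $A_1,A_2,A_3$, and accepts $z_i$ if $z_ir\le0$. The traders appear in these three queues in the three given orderings.
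\item For each $P$ there are $K$ \emph{detectors}. They are testers with threshold $\Delta/2$ that read the corresponding $A_j$ immediately after the segment $P$ and trade on $B_P$.
\item For each $P$ and each $i\in P$ there are $K$ \emph{relays}. They are testers with thresholds $\frac12,\frac32,\dots,K-\frac12$ that read $B_P$ after all its detectors and trade on $C_i$.
\end{itemize}
Any remaining positions in the queues are arbitrary. The block has $n_0\le31N^4$ transactions, each naming at most four applications.

\emph{Step 2: slippage is at least $\Delta/2$.} Suppose an execution has slippage $\tau<\Delta/2$. The detectors of $P$ have true entry state $z(P)$ on the application they read. A detector can trade $1$ only if $z(P)>0$, and $-1$ only if $z(P)<0$. If $|z(P)|\ge\Delta$, it must trade the sign of $z(P)$. Let $Y_P$ be the total trade of the detectors of $P$. Every product $Y_Pz(P)$ is nonnegative and one is at least $K\Delta$, so
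\begin{equation}\label{eq:alarm}
  \sum_PY_Pz(P)\ge K\Delta.
\end{equation}

The relays for $(P,i)$ read a state whose true value is the integer $Y_P\in[-K,K]$. With exact quotes their trades would sum to $Y_P$. Their switching points $\pm\frac12,\dots,\pm(K-\frac12)$ are distinct half-integers. The sum can exceed $Y_P$ by at most the number of these points in $(Y_P,Y_P+\tau]$, and can fall short by at most the number in $[Y_P-\tau,Y_P)$. It is therefore within $\tau+1$ of $Y_P$.

It follows that trader $i$'s quote on $C_i$ is within $\tau+3N(\tau+1)$ of $\sum_{P\ni i}Y_P$. The product of $z_i$ and this quote is nonpositive. Summing over traders gives
\[
  \sum_PY_Pz(P)=\sum_iz_i\sum_{P\ni i}Y_P
  \le N\big(\tau+3N(\tau+1)\big)<5N^2\Delta=K\Delta,
\]
which contradicts \eqref{eq:alarm}.

\emph{Step 3: menu transactions.} Each transaction above reads exactly one application and trades only on others. Make every application a market with $\varphi(s)=1+\max\{s,0\}$ and initial state $-M$, where $M=2n_0+3$. In the queue that a transaction reads, insert $2M$ unconditional purchases of one lot just before it, and $2M$ unconditional sales just after it. These are menu transactions with one entry.

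Give each option $y$ of a tester the additional leg $-y/n_0$ on the market it reads. Give each option $z_i$ of a trader the additional leg $z_i/n_0$ on $C_i$. Set the value of an option equal to its cost when the market being read is at $M$ and the others are at $-M$. For testers, subtract $\theta|y|/n_0$ from this value.

Consider an execution of the new block with slippage $\tau\le n_0$. The original legs change any state by at most $n_0$ in total, and the additional legs by at most $1$. So for each original transaction, the integrals in \eqref{eq:menu} lie in the sloped part of $\varphi$ on the market it reads, and in the flat part on the others. At quote $r$ on the market being read, the profits of a tester and of a trader are
\[
  \frac{y(r-M)-\theta|y|}{n_0}\qquad\text{and}\qquad-\frac{z_i(r-M)}{n_0}.
\]
Maximizing these gives exactly the acceptance rules of Step 1 at the quote $r-M$. Removing the offsets and the additional legs yields an execution of the original block with slippage $\tau+1$. Hence $\tau\ge\Delta/2-1$.

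The new block has $O(n_0^2)=O(N^8)$ transactions. Given a large $n$, take the largest power $N$ of three for which the block fits, and pad it with idle transactions. Then $\log N=\Omega(\log n)$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:substitutes}}\label{app:substitutes}

\begin{proof}
Define $R$ and $\bar F_x$ as in Appendix~\ref{app:fractional}. The map $s\mapsto s+\bar F_x(s)$ preserves the coordinatewise order. Indeed, raising $s_b$ can only raise $R_b$, so by substitutability it does not lower $\bar F_{x,a}$ for $a\ne b$. By \eqref{eq:lipschitz}, it does not lower $s_b+\bar F_{x,b}(s)$ either.

Let $j(x,a)\in\{1,\dots,n\}$ be the position of $x$ in the queue of $a$. Let $\mathcal W$ be the finite set of vectors $w$ with
\[
  w_{x,a}\in s_a^0+\tfrac1n\mathbb Z,\qquad|w_{x,a}-s_a^0|\le j(x,a).
\]
The coordinate $w_{x,a}$ is a guess for the state of $a$ after $x$. Let $e_{x,a}(w)$ be the guess for the predecessor of $x$ at $a$, or $s_a^0$ if $x$ is first. Define $\Phi(w)_{x,a}$ by rounding
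\[
  e_{x,a}(w)+\bar F_{x,a}(e_x(w))
\]
down to $s_a^0+\frac1n\mathbb Z$. Then $\Phi$ maps $\mathcal W$ into itself and preserves order. Its iterates from the least element of $\mathcal W$ are nondecreasing. There are at most $kn$ coordinates, and each can rise at most $2n^2$ times, so a fixed point $w$ is reached within $2kn^3$ iterations. An iteration evaluates each $F_x$ at most $k+1$ times.

Give $x$ the lottery $(R,F_x(R))$ with $R=R(e_x(w))$. Its mean leg $\bar q_{x,a}$ is within $1/n$ of $w_{x,a}-e_{x,a}(w)$. Adding along the queue gives $|s_{x,a}(\bar q)-e_{x,a}(w)|\le1$. This is a fractional execution with slippage $3$, so Lemma~\ref{lem:rounding} and \eqref{eq:constants} complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

\begin{proof}
At quote $r$, the profit of $x$ from $q\in Q_x$ is
\[
  \pi_x(q,r)=u_x(q)-\sum_a\lambda_ar_aq_a,
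  \qquad u_x(q)=v_x(q)-\sum_a\big(p_aq_a+\tfrac12\lambda_aq_a^2\big).
\]
Let $\mu=(\mu_x)$ be lotteries on the menus, with mean trades $\bar q$. Quote the midpoints $r_x(\mu)=s_x(\bar q)+\bar q_x/2$, which are affine in $\mu$. Total regret is
\[
  \Gamma(\mu)=\sum_x\Big[\max_{q\in Q_x}\pi_x(q,r_x(\mu))
  -\sum_{q\in Q_x}\mu_x(q)\,\pi_x(q,r_x(\mu))\Big]\ge0.
\]
It vanishes exactly when each $\mu_x$ is supported on $D_x(r_x(\mu))$. The correspondence sending $\mu$ to the profiles of lotteries supported on these sets has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, so $\min\Gamma=0$.

Let $Z_a=\sum_x\bar q_{x,a}$. Whatever the queue of $a$, telescoping gives
\[
  \sum_xr_{x,a}(\mu)\,\bar q_{x,a}=s_a^0Z_a+\tfrac12Z_a^2.
\]
Therefore
\[
  \Gamma(\mu)=\sum_x\max_{q\in Q_x}\pi_x(q,r_x(\mu))
  -\sum_{x,q}\mu_x(q)u_x(q)+\sum_a\lambda_a\big(s_a^0Z_a+\tfrac12Z_a^2\big).
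\]
Replace each maximum by a variable $t_x$, subject to the linear constraints $t_x\ge\pi_x(q,r_x(\mu))$ for $q\in Q_x$. Minimizing $\Gamma$ becomes a convex quadratic program with rational data and linear constraints. Such a program can be solved exactly in deterministic polynomial time \citep{kozlov1980}. A minimizer is a fractional execution with slippage $1/2$, and Lemma~\ref{lem:rounding} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

The problem \textsc{Pure-Circuit} is PPAD-complete \citep[Theorem 2.1]{deligkas2022}. An instance has a set $V$ of nodes and a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.
\begin{itemize}
\item A \textsc{nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
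\item A \textsc{purify} gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
I may assume that every node is an input of at most one gate, since a tree of \textsc{purify} gates copies the values $0$ and $1$.

\begin{proof}
The derivative $\varphi'$ is continuous, positive and not constant. Choose two rational states at which the slopes are $d_0>d_1>0$. Translate coordinates so that these states are $0$ and $\xi$, respectively. Both markets start at $0$. Steps 1--3 describe ideal operations on \emph{registers}, each treated as a separate market with curve $\varphi$. A fresh register has state $0$. Steps 4--6 implement the operations on the two markets. Constants depend only on $\varphi$.

\emph{Step 1: operations.} A \emph{shift} adds a constant to a register. A \emph{sweep} acts on one or two registers with state vector $S$. It has a nonzero direction $b$ with entries in $[-1,1]$, a limit $\ell$ and a length $H$. The function
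\[
  h(t)=\sum_ib_i\varphi(S_i+tb_i)
\]
has positive derivative. The sweep moves $S$ to $S+t^*b$, where $t^*$ minimizes $|h(t)-\ell|$ on $[0,H]$. This is a continuous function of $S$. A \emph{double sweep} is a sweep with $(b,\ell)$ followed by one with $(-b,-\ell)$, both of length $H$. It reaches the solution of $h(t)=\ell$ whenever that solution lies in $[-H,H]$.

Sufficiently long sweeps perform three basic tasks:
\begin{itemize}
\item the double sweep with $b=1$ and $\ell=\varphi(0)$ \emph{resets} a register to zero;
\item the double sweep with $b=(1,-1)$ and $\ell=0$ replaces two states by their \emph{average};
\item the sweeps with $(1,\varphi(-\rho))$ and $(-1,-\varphi(\rho))$ \emph{clamp} a register to $[-\rho,\rho]$.
\end{itemize}

\emph{Step 2: an amplifier.} This step uses the familiar fact, known from polarizers and the quantum Zeno effect, that slowly turning projections rotate a vector with almost no loss. Choose an integer $J\ge2$ with
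\[
  \kappa=\sqrt{d_0/d_1}\,\cos^J\!\big(\tfrac{\pi}{2J}\big)>1.
\]
Take an input register at state $u$ and a fresh register, and shift the latter to $\xi$. Fix a sign, and put $\alpha_j=\pm j\pi/(2J)$. For $j=1,\dots,J$, apply a double sweep of length one whose direction $b$ is proportional to
\[
  \big(-\sin\alpha_j/\sqrt{d_0},\ \cos\alpha_j/\sqrt{d_1}\big)
\]
and whose limit is $b_1\varphi(0)+b_2\varphi(\xi)$. Then shift the second register by $-\xi$, and call its state $g_\pm(u)$.

Each double sweep fixes $(0,\xi)$ and is differentiable there, by the implicit function theorem. Use the coordinates $\zeta=(\sqrt{d_0}\,S_1,\sqrt{d_1}\,(S_2-\xi))$. The $j$th double sweep moves along $\nu_j=(-\sin\alpha_j,\cos\alpha_j)$, and its linearized stopping condition is $\nu_j\cdot\zeta=0$. Its derivative is therefore the orthogonal projection onto $(\cos\alpha_j,\sin\alpha_j)$. The $J$ projections take $(1,0)$ to $(0,\pm\cos^J(\frac\pi{2J}))$. Hence
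\[
  g_\pm(u)=\pm\kappa u+o(u).
\]
Fix $\kappa'\in(1,\kappa)$ and a rational $\rho\in(0,1/4]$ such that $\pm g_\pm(u)/u\ge\kappa'$ for $0<|u|\le\rho$. Since $|g_\pm(u)|\le2J$ for every $u$, length $2J+1$ suffices for all clamps and averages below.

\emph{Step 3: gates.} The \emph{switch} $\Theta_\theta^\pm$ shifts its input by $-\theta$, clamps it, and applies $m$ amplifiers in succession, each followed by a clamp. The last amplifier has sign $\pm$ and the others have sign $+$. Any $m$ with $(\kappa')^m\ge8$ will do, so I fix one even and one odd value. The output always lies in $[-\rho,\rho]$. It is $\pm\rho$ if the input is at least $\theta+\rho/8$, and $\mp\rho$ if the input is at most $\theta-\rho/8$.

Read a state as $1$ if it is at least $\rho/2$, as $0$ if it is at most $-\rho/2$, and as $\bot$ otherwise. Inputs to gates will lie in $[-2\rho,2\rho]$.

For \textsc{nor}, apply $\Theta_0^+$ to both inputs and average the results. The average is $-\rho$ if both inputs read $0$, and is nonnegative if either reads $1$. Applying $\Theta_{-\rho/2}^-$ gives $\rho$ in the first case and $-\rho$ in the second.

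For \textsc{purify}, average the input $u$ with a fresh register, obtaining two copies of $u/2$. Apply $\Theta_{-\rho/8}^+$ to the first and $\Theta_{\rho/8}^+$ to the second. If $u\ge0$ the first output is $\rho$, and if $u\le0$ the second is $-\rho$. If $|u|\ge\rho/2$, both outputs are $\rho\operatorname{sign}(u)$.

\emph{Step 4: operations as transactions.} Let $\varepsilon$ be a small constant, chosen below. Suppose $\eta\le\varepsilon$ and all quotes are within $\varepsilon$ of the true entry states. A shift is implemented, up to error $\eta$, by unconditional trades of one lot. A sweep is implemented by $\lceil H/\eta\rceil$ transactions with menu $\{0,\eta b\}$ and values $0$ and $\eta\ell$. They are consecutive, and in the same order, in each queue involved.

Suppose $S$ lies in a fixed bounded set. There $\varphi$ is Lipschitz and $h'$ is bounded away from zero. A transaction that enters at $S+tb$ can trade only if $h(t)\le\ell+O(\varepsilon)$, and can decline only if $h(t)\ge\ell-O(\varepsilon)$. Let the run end at $S+t_1b$, so that $0\le t_1<H+\eta$.
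\begin{itemize}
\item If $t_1<t^*$, then $h(t^*)\le\ell$ and some transaction declined. Thus $h(t_1)\ge\ell-O(\varepsilon)$, and $t^*-t_1=O(\varepsilon)$.
\item If $t_1-\eta>t^*$, then $t^*<H$, so $h(t^*)\ge\ell$. The last trade gives $h(t_1-\eta)\le\ell+O(\varepsilon)$, and $t_1-t^*=O(\varepsilon)$.
\end{itemize}
The run therefore ends within $O(\varepsilon)$ of the ideal sweep. Replacing $b$ and $\ell$ by fixed rationals within $\varepsilon$ of them changes these estimates only by $O(\varepsilon)$. Only finitely many kinds of operations occur.

\emph{Step 5: two markets.} Give every node a register, and every gate a copy of its construction in Step 3, with its own internal registers. The operations on a node's register are first those of the gate that outputs it, and then those of the gate that reads it, if any. The node's \emph{value} is the state between these two groups of operations.

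Assign registers to the two markets so that every operation on two registers uses one from each. To do so, put all node registers on the first market, and note that a switch changes market exactly when $m$ is odd. In \textsc{nor}, use an even switch for one input and an odd switch for the other, and apply an even final switch to the copy of the average on the first market. In \textsc{purify}, put the fresh register on the second market, and use an even switch for the first copy and an odd switch for the second.

Each market's queue lists its registers one after another. The stretch for a register consists of a reset followed by that register's operations. Those operations can move the state by at most a constant $C_0$ in total, whatever the quotes. Give every reset length $C_0+1$. By Step 4 and induction along the queue, for small $\varepsilon$ every reset starts within $C_0+1$ of zero and ends within $O(\varepsilon)$ of zero. All states thus stay in a fixed bounded set, and Step 4 applies to every operation.

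\emph{Step 6: correctness.} A node's register is the output register of an amplifier. Before its final clamp it lies within $2J+1$ of zero, regardless of the amplifier's input. So every node value lies in $[-2\rho,2\rho]$ when $\varepsilon$ is small.

Within one gate, every register undergoes its operations in the intended sequence. The gate is thus a fixed finite composition of continuous maps, applied to the input values, with an error $O(\varepsilon)$ at each stage. By uniform continuity, $\varepsilon$ can be fixed so that each output is within $\rho/2$ of its ideal value. This choice is independent of the circuit. By Step 3, the node values then decode to a solution of the \textsc{Pure-Circuit} instance. They are computed by adding up the trades.

It remains to choose the lot size. The block has $n\le C_1|V|/\eta$ transactions, for a constant $C_1\ge1$. Slippage $n^{1-\delta}$ allows quote errors of at most
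\[
  \eta\,n^{1-\delta}\le\eta^\delta C_1|V|.
\]
Take $1/\eta$ to be an integer of polynomial size that is at least $(C_1|V|/\varepsilon)^{1/\delta}$. Then both $\eta$ and the quote errors are at most $\varepsilon$, as Step 4 requires, and the reduction runs in polynomial time.
\end{proof}

\end{document}
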